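# Overlapping classification of metric spaces, Lipschitz distance, and Nagata dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazewinkel determined how closely a finite metric space can be approximated, in Lipschitz distance, by a hierarchical classification without overlap. This paper treats classifications in which a point may lie in up to $m$ classes of each level. A metric space has such a classification at finite Lipschitz distance if and only if its Nagata dimension is at most $2m-2$ (sections 4 and 5). If the classes must be the balls, that is the maximal linked sets, of a dissimilarity, the exact condition is that the Nagata dimension be at most $\log_2 m$ (section 6). Both results come with upper and lower bounds for the optimal distance whose constants depend only on $m$, so they also apply to finite spaces. For balls and fixed $m$, the worst case over $n$-point spaces is $\log n/(\lfloor\log_2m\rfloor+1)+O(\log\log n)$. There are corresponding characterizations of asymptotic dimension and of the covering dimension of compact metric spaces (section 7).

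*Mathematics Subject Classification 2020:* 54F45, 54E35, 51F30, 62H30.

*Key words & phrases:* overlapping clustering, classification hierarchy, poset of balls, Lipschitz distance, single link clustering, Nagata dimension, asymptotic dimension, Helly property.

## 1. The problem.

How much overlap must a classification have if it is to reproduce a given metric to within a bounded factor? This section makes the question precise and states the answers. Throughout, $(M,d)$ is a metric space with at least two points, finite or not.

### 1.1. Hierarchies with overlap

A *hierarchy* on $M$ is a family $\mathcal C=(\mathcal C_h)_{h>0}$ of coverings of $M$ such that, for $h\le h'$, each class of $\mathcal C_h$ is contained in a class of $\mathcal C_{h'}$. It has *overlap at most $m$* if no point lies in more than $m$ classes of any one $\mathcal C_h$. It defines a dissimilarity

$$d_{\mathcal C}(x,y)=\inf\{h:\ \text{some class of }\mathcal C_h\text{ contains }x\text{ and }y\}.$$

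Overlap 1 is the case of an ordinary classification tree.

### 1.2. Posets of balls

Let $d'$ be a dissimilarity on $M$, that is, a symmetric nonnegative function vanishing on the diagonal. As in [1, section 10.1], a *ball* of level $h$ is a maximal subset on which $d'\le h$. The balls form a hierarchy whose dissimilarity is $d'$ again. These hierarchies are special. In them, points which pairwise share classes of a level must all lie in one class of that level.

### 1.3. Best approximating classification

The *Lipschitz distance* from $d$ to $d'$ is

$$\delta_L(d,d')=\log\Big(\sup_{x\ne y}\frac{d'(x,y)}{d(x,y)}\cdot\sup_{x\ne y}\frac{d(x,y)}{d'(x,y)}\Big).$$

It is taken to be infinite if $d'(x,y)$ is $0$ or $\infty$ for some $x\ne y$.

Let $\lambda_m(M)$ be the infimum of $\delta_L(d,d_{\mathcal C})$ over all hierarchies of overlap at most $m$. Let $\beta_m(M)$ be the same infimum restricted to hierarchies of balls of dissimilarities.

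### 1.4. Colourings and Nagata dimension

An *$r$-chain* is a finite sequence of points with consecutive distances at most $r$. A set $Z\subset M$ is *$(k;r,R)$-colourable* if it can be coloured with $k$ colours so that every monochromatic $r$-chain in $Z$ has diameter at most $R$. For $k=0$ this means that $Z$ is empty. The property survives decreasing $r$ and increasing $R$.

Two points belong to the same *piece* of such a colouring if a monochromatic $r$-chain joins them. Pieces have diameter at most $R$. Points in different pieces of one colour are more than $r$ apart. A point is *within $r$ of* a set if it is at distance at most $r$ from some point of that set.

Define

$$\operatorname{dsq}_k(M)=\inf\{\sigma\ge1:\ M\text{ is }(k;r,\sigma r)\text{-colourable for every }r>0\}.$$

For finite $M$, $\operatorname{dsq}_1(M)$ is the distance step-across-separation quotient of [1, section 8.3]. The *Nagata dimension* $\dim_NM$ is the least $D$ for which $\operatorname{dsq}_{D+1}(M)$ is finite, and is infinite if there is none; see [2] and [3, Proposition 2.5].

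### 1.5. The results

**1.5.1. Theorem.** *For every metric space $M$ and every $m\ge1$,*

$$\frac{\log\operatorname{dsq}_{2m-1}(M)}{(12m^3)^{2m-1}}-\log(128m^{12})\ \le\ \lambda_m(M)\ \le\ 2\log\operatorname{dsq}_{2m-1}(M)+\log63 .$$

*In particular, $\lambda_m(M)$ is finite if and only if $\dim_NM\le 2m-2$.*

**1.5.2. Theorem.** *Let $m\ge1$ and $k=\lfloor\log_2m\rfloor+1$. There is a constant $\Gamma_m$, depending only on $m$, such that for every metric space $M$,*

$$\log\operatorname{dsq}_k(M)-\log\Gamma_m\ \le\ \beta_m(M)\ \le\ 2\log\operatorname{dsq}_k(M)+\log9 .$$

*In particular, $\beta_m(M)$ is finite if and only if $\dim_NM\le\log_2m$.*

So in Nagata dimension $D$ the least overlap compatible with a finite Lipschitz distance is exactly $\lceil D/2\rceil+1$ for hierarchies, and exactly $2^D$ for balls. No compactness, separability or doubling condition is assumed. Finite spaces have dimension zero, and for them the content lies in the inequalities, which do not involve the number of points.

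**1.5.3. Theorem.** *Fix $m$ and let $k=\lfloor\log_2m\rfloor+1$. As $n\to\infty$, the supremum of $\beta_m(M)$ over all $n$-point metric spaces is $\frac1k\log n+O(\log\log n)$.*

## 2. The motivation, and earlier work.

Hazewinkel proved that every classification tree of constant depth lies at Lipschitz distance at least $\log\operatorname{dsq}_1(M)$ from a finite space $M$, and that single link clustering attains this bound [1, Theorems 8.3.4 and 8.4.1]. Thus no choice of tree cures chaining. He also argued that trees are too restrictive a way of organizing knowledge, and suggested posets of balls with modest overlap in their place. Theorems 1.5.1 and 1.5.2 extend his lower bound and his optimality result to every overlap. They do so up to constants, whereas his result for $m=1$ is an equality.

Classification by maximal linked sets goes back to Jardine and Sibson [4]; see [5] for a functorial treatment. General nested coverings are used in [6]. Coverings that approximate all pairwise distances occur in [7], where memberships are counted over all scales together.

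The usual definitions of dimension ask that every small *set* lie in a class. Overlap $m$ then corresponds to dimension $m-1$. This holds also for nested coverings, by theorems of Vopěnka [8] and of Lang and Schlichenmaier [3]. Lipschitz distance only asks that every close *pair* lie in a class, so these theorems give no lower bound for $\lambda_m$.

The closest results about pairs concern tree covers, in which each distance is approximated in one of several trees.

- Le, Pham, Than and Tran [9] construct $D+1$ trees from Nagata dimension $D$; see also [10].
- Following partial results in [11], Chervonenkis and Kupavskii [12] show that $\mathbb R^D$ needs exactly $D$ trees. They also show that a compact space whose finite subsets have covers by $j$ trees, with uniformly bounded distortion, has covering dimension at most $j$ if that dimension is finite.
- For $n$-point spaces and fixed $j$, the worst distortion with $j$ trees is $n^{\Theta(1/j^2)}$, by [13] and [14].

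A hierarchy of overlap $m$ does not come divided into $m$ trees, and for $m\ge3$ it reaches dimensions that $m$ trees cannot. I know of no earlier determination of either threshold in 1.5. Borrowed tools are credited where they are used.

## 3. Two lemmas on colourings.

Both are standard in substance. The first is the finite union theorem of coarse dimension theory, [3, Proposition 2.7], [15]. The second is the usual colouring of a barycentric subdivision.

**3.1. Lemma.** *If $Z$ is $(k;r,R)$-colourable, $Z'$ is $(k;r',R')$-colourable, and $r'\ge R+2r$, then $Z\cup Z'$ is $(k;r,R'+2r')$-colourable.*

*Proof.* Use the second colouring on $Z'$ and the first on $Z\setminus Z'$. A monochromatic $r$-chain that misses $Z'$ has diameter at most $R$. Otherwise its points in $Z'$ form an $(R+2r)$-chain, and each of its other points is within $R+r$ of one of these. ∎

**3.2. Lemma.** *Let $\gamma>0$. For each $x\in M$ let $p_x$ be a nonnegative summable function on a set $V$, whose largest value exceeds its $(k+1)$-st largest by at least $\gamma$. (Values are counted with multiplicity, and missing values count as zero.) Suppose that $\|p_x-p_y\|_\infty<\gamma/(2k)$ whenever $d(x,y)\le r$. Then $M$ can be coloured with $k$ colours so that, for every monochromatic $r$-chain, some $v\in V$ satisfies $p_x(v)>0$ at all points $x$ of the chain.*

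*Proof.* Give $x$ a colour $j\le k$ such that the $j$-th and $(j+1)$-st largest values of $p_x$ differ by at least $\gamma/k$. Let $V_x$ be the set of the $j$ elements with the largest values. Then $p_x$ is positive on $V_x$. If $d(x,y)\le r$, then $p_y$ is strictly larger at every element of $V_x$ than at any other element. So if $y$ also has colour $j$, then $V_y=V_x$. ∎

## 4. A universal lower bound for hierarchies.

### 4.1. Layers and towers

The proof treats the two members of a pair differently, so it is natural to let each point have two lists of classes. One may think of the headings under which an item is filed and the headings consulted when it is used as a query.

An *$(a,b)$-layer* consists of a set of *labels* and, for each $x\in M$, two sets of labels $A(x)$ and $B(x)$ with $|A(x)|\le a$ and $|B(x)|\le b$. The point $x$ *carries* the labels in $A(x)\cup B(x)$.

- The layer has *mesh at most $h$* if any two carriers of a label are at distance at most $h$.
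- It has *reach $\ell$* if $A(x)\cap B(y)\ne\emptyset$ whenever $d(x,y)\le\ell$, the case $x=y$ included.
- It is *nested in* a layer $(A',B')$ if there is a *parent map* $\pi$ on labels with $\pi A(x)\subset A'(x)$ and $\pi B(x)\subset B'(x)$ for all $x$.

A covering of overlap at most $m$ is an $(m,m)$-layer with $A=B$. Each level of a hierarchy is nested in every higher one.

Put $K=ab$ and $T=128K^6$. A *tower of depth $N$* consists of positive numbers $r_0,\dots,r_N$ and $(a,b)$-layers $(A_i,B_i)$, $1\le i\le N$, each nested in the next, such that

$$r_i\ge Tr_{i-1},\qquad\text{layer }i\text{ has reach }Tr_{i-1}\text{ and mesh at most }r_i. \tag{4.1.1}$$

Parent maps are fixed, so that a label has one *ancestor* in each higher layer. A point that carries a label carries all its ancestors.

**4.1.2. Theorem.** *If $M$ has a tower of $(a,b)$-layers of depth $N=(6ab(a+b))^{a+b-1}$, then $M$ is $(a+b-1;r_0,r_N)$-colourable.*

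The proof has two stages. A single layer gives a colouring with $ab$ colours. Nesting then brings the number down to $a+b-1$.

### 4.2. What one layer gives

**4.2.1. Lemma.** *If $M$ has an $(a,b)$-layer with reach $Tr$ and mesh at most $h$, then $M$ is $(K;r,h+2Tr)$-colourable.*

A quadratic bound of this kind for tree covers is in [13]. Here $M$ carries no measure to average against. Points of least norm are used instead, together with the familiar device of averaging over radii.

*Proof.* Work in the Hilbert space of square summable functions on the labels. For $0\le t\le T+1$ let $F_t(x)$ be the closed convex hull of the indicator functions of the sets $A(y)$ with $d(x,y)\le tr$. Its elements have values in $[0,1]$ and sum at most $a$. Let $q_t(x)$ be its element of least norm, and put $\nu_t(x)=\|q_t(x)\|_2^2\in[0,a]$. Define

$$p_x=\frac1T\sum_{t=1}^Tq_t(x).$$

By the reach condition, the values of $p_x$ on $B(x)$ add up to at least 1. So the largest value of $p_x$ is at least $1/b$. The $(K+1)$-st largest is at most $a/(K+1)$. The difference is at least

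$$\frac1{b(K+1)}\ \ge\ \gamma:=\frac1{2bK}.$$

Let $d(x,y)\le r$. Then $F_{t-1}(x)\subset F_t(y)\subset F_{t+1}(x)$ for $1\le t\le T$. If $q$ has least norm in a convex set containing $q'$, then $\|q'-q\|_2^2\le\|q'\|_2^2-\|q\|_2^2$. Hence

$$\|q_t(y)-q_{t+1}(x)\|_2^2\le\nu_t(y)-\nu_{t+1}(x)\le\nu_{t-1}(x)-\nu_{t+1}(x).$$

The right-hand sides add up to at most $2a$. Also

$$T(p_y-p_x)=\sum_{t=1}^T\big(q_t(y)-q_{t+1}(x)\big)+q_{T+1}(x)-q_1(x).$$

The Cauchy–Schwarz inequality now gives

$$\|p_y-p_x\|_\infty\le\sqrt{2a/T}+\frac1T<\frac1{4bK^2}=\frac\gamma{2K}.$$

Apply Lemma 3.2. If $p_x$ is positive at a label, then $x$ is within $Tr$ of a carrier of that label. So monochromatic $r$-chains have diameter at most $h+2Tr$. ∎

**4.2.2. Remark.** One layer cannot give fewer than $ab$ colours. Take an $(ab;r,R)$-colouring and arrange the colours in $b$ rows of length $a$. Let $A(x)$ consist of the pieces within $r/2$ of $x$ whose colours lie in the row of the colour of $x$. Let $B(y)$ contain, for each row, one piece of that row within $r/4$ of $y$, if there is one. This is an $(a,b)$-layer with reach $r/4$ and mesh at most $R+r$. (A related arrangement in rows and columns is used in [14].) So nesting is essential in Theorem 4.1.2.

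### 4.3. Frames

The idea of the second stage is as follows. One colour is spent on the complement of a separating set. Near the separating set there are pairs of points which between them carry one more kind of label than before. Nesting makes this persist through many layers, so the step can be repeated. But two close points carry at most $a+b-1$ labels in the lists $A(x)$ and $B(y)$ together.

Fix a tower, and let $0\le p<q\le N$. Suppose the labels of layer $q$ are divided into disjoint, possibly empty, *groups* $G_1,\dots,G_j$. Assign each label of a lower layer to the group of its ancestor.

A *frame of order $j$ on $Z\subset M$ over $[p,q]$* consists of such a division, of index sets $I,J$ with

$$I\cup J=\{1,\dots,j\},\qquad I\cap J\ne\emptyset,$$

and of points $x_z,y_z\in M$ within $r_p$ of each $z\in Z$, such that

$$A_{p+1}(x_z)\text{ meets }G_i\text{ for all }i\in I,\qquad B_{p+1}(y_z)\text{ meets }G_i\text{ for all }i\in J. \tag{4.3.1}$$

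The sets $I$ and $J$ do not depend on $z$. By nesting, a frame over $[p,q]$ is also a frame over $[p',q']$ whenever $p\le p'<q'\le q$.

Put $\theta=2K(a+b)$ and $N_k=(3\theta)^k$.

**4.3.2. Proposition.** *Let $0\le k\le a+b-1$. If $Z$ has a frame of order $j=a+b-k$ over $[p,q]$, and $q-p\ge N_k$, then $Z$ is $(k;r_p,r_q)$-colourable.*

*Proof.* Use induction on $k$. If $Z$ is nonempty, (4.3.1) gives $j+1\le|I|+|J|\le a+b$. So for $k=0$ the set $Z$ is empty, as required.

Let $k\ge1$ and put $s=p+\theta(N_{k-1}+1)$. Since $\theta\ge4$, we have $s+3\le q$. Lemma 4.2.1, applied to layer $s+2$, gives a $(K;r_{s+1},3r_{s+2})$-colouring $M=M_1\cup\dots\cup M_K$. Fix $g\in I\cap J$.

*Step 1: one colour away from a separating set.* For each colour $e$, call a label of layer $s$ in $G_g$ *$e$-black* if it has a carrier within $r_p$ of $M_e$, and *$e$-white* otherwise. Lower labels in $G_g$ inherit this from their ancestors. Define

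$$Y_e=\{z\in Z:\ \text{all labels of }A_{p+1}(x_z)\cup B_{p+1}(y_z)\text{ that lie in }G_g\text{ are }e\text{-black}\}.$$

Then $Z\cap M_e\subset Y_e$. Conversely, if $z\in Y_e$, then $x_z$ carries an $e$-black label of layer $s$, because $g\in I$. So $z$ is within $r_s+2r_p\le3r_s$ of $M_e$.

An $r_p$-chain in $Y_e$ can therefore be moved, each point by at most $3r_s$, to a $7r_s$-chain in $M_e$. As $7r_s\le r_{s+1}$, the original chain has diameter at most $3r_{s+2}+6r_s\le r_{s+3}\le r_q$.

Let $\partial_e$ be the set of points of $Z\setminus Y_e$ within $r_p$ of $Y_e$, and let $\partial=\bigcup_e\partial_e$. An $r_p$-chain in $Z\setminus\partial$ starts in some $Y_e$ and cannot leave it. Hence $Z\setminus\partial$ is $(1;r_p,r_q)$-colourable.

*Step 2: larger frames on the separating set.* Let $z\in\partial$. Choose $e$ with $z\in\partial_e$, and choose $z^*\in Y_e$ within $r_p$ of $z$. Split $G_g$ into its $e$-black and $e$-white parts. This divides the labels of layer $s$ into $j+1$ groups. Since $z\notin Y_e$, at least one of the following cases holds; choose one.

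(i) $B_{p+1}(y_z)$ contains an $e$-white label. Put $x'_z=x_{z^*}$ and $y'_z=y_z$. Then $A_{p+1}(x'_z)$ meets the black part and $B_{p+1}(y'_z)$ meets the white part.

(ii) $A_{p+1}(x_z)$ contains an $e$-white label. Put $x'_z=x_z$ and $y'_z=y_{z^*}$. Then $A_{p+1}(x'_z)$ meets the white part and $B_{p+1}(y'_z)$ meets the black part.

In both cases the new points satisfy (4.3.1) for the indices $i\ne g$, and they lie within $2r_p\le r_{p+1}$ of $z$. Moreover $d(x'_z,y'_z)\le3r_p$, so $A_{p+1}(x'_z)$ and $B_{p+1}(y'_z)$ have a label in common. Let $H$ be one of the $j+1$ new groups containing such a label.

Call the triple consisting of $e$, the case, and $H$ the *type* of $z$. There are at most $2K(j+1)\le\theta$ types. Write $\partial=Z_1\cup\dots\cup Z_\theta$ accordingly, allowing empty sets.

Each $Z_u$ has a frame of order $j+1$ over $[p+1,s]$. Indeed, in case (i), replace $g$ by the black part in $I$ and by the white part in $J$. In case (ii) do the reverse. Then add $H$ to both sets. The new index sets intersect and together contain all $j+1$ groups. The conditions (4.3.1) hold for $x'_z,y'_z$ in layer $p+1$, hence by nesting in layer $p+2$.

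*Step 3: combining the types.* Put $q_u=p+u(N_{k-1}+1)$ and $p_u=q_u-N_{k-1}$ for $1\le u\le\theta$. The intervals $[p_u,q_u]$ lie in $[p+1,s]$, and $p_{u+1}=q_u+1$. By the induction hypothesis, $Z_u$ is $(k-1;r_{p_u},r_{q_u})$-colourable.

Since $r_{p_{u+1}}\ge Tr_{q_u}\ge3r_{q_u}+2r_p$, Lemma 3.1 shows successively that $Z_1\cup\dots\cup Z_u$ is $(k-1;r_p,3r_{q_u})$-colourable. Taking $u=\theta$, we find that $\partial$ is $(k-1;r_p,r_q)$-colourable. Give $Z\setminus\partial$ the remaining colour. ∎

*Proof of Theorem 4.1.2.* Put all labels in one group and take $x_z=y_z=z$. This is a frame of order 1 on $M$ over $[0,N]$, and $N=N_{a+b-1}$. ∎

### 4.4. The lower bound in Theorem 1.5.1

Let $\log c>\lambda_m(M)$. After rescaling its levels, some hierarchy of overlap at most $m$ satisfies $d\le d_{\mathcal C}<cd$ on distinct points. Then $\mathcal C_h$ has mesh at most $h$ and reach $h/c$.

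For any $r>0$, the levels $r_i=(cT)^ir$ form a tower with $a=b=m$. Theorem 4.1.2 gives

$$\operatorname{dsq}_{2m-1}(M)\le(cT)^N,\qquad T=128m^{12},\quad N=(12m^3)^{2m-1}.$$

Take logarithms and let $\log c$ decrease to $\lambda_m(M)$. ∎

## 5. Majority clustering.

The dimension bound just proved is attained by a simple rule. At most $2m-1$ pieces come near any one place, and each point joins $m$ of them, or all of them if there are fewer.

**5.1. Proposition.** *Let $i$ range over a finite or infinite interval of integers. Suppose that $M$ is $(a+b-1;r_i,R_i)$-colourable for each $i$, and that $r_{i+1}\ge5R_i+2r_i$. Then there are $(a,b)$-layers, each nested in the next, with reach $r_i/5$ and mesh at most $R_i+4r_i/5$. If $a=b$, they can be chosen with $A_i=B_i$.*

*Proof.* The labels of layer $i$ are the pieces of the $i$-th colouring. Choose a point in each piece, and let the parent of the piece be the piece of the next colouring that contains this point.

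Let $S_i(x)$ be the set of pieces within $2r_i/5$ of $x$. If $d(x,y)\le r_i/5$, then $S_i(x)\cup S_i(y)$ contains at most one piece of each colour. Thus

$$|S_i(x)\cup S_i(y)|\le a+b-1. \tag{5.1.1}$$

Call a piece of layer $i$ *close* to $x$ if it is within $r_i/5$ of $x$. The parent of any member of $S_i(x)$ is close to $x$, because $R_i+2r_i/5\le r_{i+1}/5$.

For each $x$ choose sets $A_i(x)\subset S_i(x)$ such that:

- $|A_i(x)|=\min\{a,|S_i(x)|\}$;
- $A_i(x)$ contains a piece close to $x$;
- $\pi A_{i}(x)\subset A_{i+1}(x)$.

On a finite interval of indices this is done from the bottom up. Begin with the piece containing $x$, and at each level fill up to the required size. Since every $S_i(x)$ is finite, König's lemma gives a choice on an infinite interval as well. Choose $B_i(x)$ in the same way with $b$ in place of $a$.

The bound on the mesh is clear. Let $d(x,y)\le r_i/5$. If $|A_i(x)|<a$, then $A_i(x)=S_i(x)$, and this set contains the member of $B_i(y)$ that is close to $y$. The case $|B_i(y)|<b$ is symmetric. Otherwise the two sets have $a$ and $b$ elements, and they intersect by (5.1.1). ∎

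### 5.2. The upper bound in Theorem 1.5.1

Let $\sigma>\operatorname{dsq}_{a+b-1}(M)$. Apply Proposition 5.1 with $r_i=(5\sigma+2)^i$ and $R_i=\sigma r_i$, for $i\in\mathbb Z$. Put $h_i=(\sigma+4/5)r_i$, and use layer $i$ at all levels $h\in[h_i,h_{i+1})$. Since $(5\sigma+4)(5\sigma+2)\le63\sigma^2$, the layer at level $h$ has mesh at most $h$ and reach $h/(63\sigma^2)$.

For $a=b=m$, take as classes the sets of carriers of the labels. They form a hierarchy of overlap at most $m$ with $d\le d_{\mathcal C}\le63\sigma^2d$. This completes the proof of Theorem 1.5.1. ∎

## 6. The poset of balls.

The balls of one level are the maximal cliques of a graph on $M$. Passing from a majority hierarchy to the balls of its dissimilarity can create many new classes. This section shows that exponentially many are unavoidable.

### 6.1. Helly families

A family $\mathcal F$ of nonempty finite sets is a *Helly family* if every nonempty finite subfamily whose members pairwise intersect has a common element. Let $\Delta_F$ be the simplex of probability vectors supported on $F$, and let $\Sigma(\mathcal F)=\bigcup_{F\in\mathcal F}\Delta_F$. The empty complex has dimension $-1$.

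The next lemma is related to the known fact that a flag complex with homology in a given degree has at least as many faces as the corresponding cross-polytope; see Meshulam [16]. It uses the usual induction by deletion and link.

**6.1.1. Lemma.** *Let $k\ge1$, and let $\mathcal F$ be a Helly family of subsets of a set with fewer than $2^k$ elements. Then $\Sigma(\mathcal F)$ is contractible or is homotopy equivalent to a CW complex of dimension at most $k-2$.*

*Proof.* Use induction on $k$, and for fixed $k$ on $|\mathcal F|$. For $k=1$ the complex is empty or a point. Let $k\ge2$. If no two members are disjoint, the complex is empty or a cone.

Otherwise, the smaller of two disjoint members, say $F$, has fewer than $2^{k-1}$ elements. By induction, $\Sigma'=\Sigma(\mathcal F\setminus\{F\})$ is homotopy equivalent to a complex of dimension at most $k-2$; a contractible complex qualifies because $k\ge2$. The nonempty intersections of $F$ with the other members form a Helly family on $F$, whose complex is $E=\Sigma'\cap\Delta_F$. So $E$ is contractible or is homotopy equivalent to a complex of dimension at most $k-3$.

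Since $\Delta_F$ is contractible, $\Sigma(\mathcal F)$ is homotopy equivalent to $\Sigma'$ with a cone on $E$ attached. If $E$ is contractible, this does not change the homotopy type. Otherwise, by cellular approximation, it adds cells of dimension at most $k-2$. ∎

### 6.2. The lower bound in Theorem 1.5.2

**6.2.1. Proposition.** *Let $k=\lfloor\log_2m\rfloor+1$. There is a constant $\Gamma_m\ge1$ with the following property. Suppose that $\ell>0$, that $\sim$ is a reflexive symmetric relation on $M$ with*

$$d(x,y)\le\ell\ \Longrightarrow\ x\sim y\ \Longrightarrow\ d(x,y)\le h,$$

*and that each point lies in at most $m$ maximal cliques of $\sim$. Then $M$ is $(k;\ell/\Gamma_m,h)$-colourable.*

*Proof.* Let $V$ be the set of maximal cliques, and $L(x)$ the set of those containing $x$. Every clique lies in a maximal one, by Zorn's lemma. Let $\mathcal F$ consist of the nonempty sets of the form $L(x_1)\cap\dots\cap L(x_n)$ with $n\ge1$. Its members have at most $m<2^k$ elements.

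It is a Helly family. For if some members pairwise intersect, then all the points used to define them are pairwise related. A maximal clique containing these points belongs to each of the members.

*Step 1: pushing into a skeleton.* Order $V$ totally. The *pattern* of $F\in\mathcal F$ is the family $\{F'\in\mathcal F:F'\subset F\}$, transported to $\{1,\dots,|F|\}$ by the increasing bijection. It is a Helly family that contains the full set and is closed under nonempty intersections. There are finitely many such families on sets of at most $m$ elements.

For each of them, by induction on the size of its full set $F$, we choose once and for all a continuous map $f$ from $\Delta_F$ to its $(k-1)$-skeleton. We require that, on each proper member $F'$, it agree with the map already chosen for the pattern of $F'$.

These requirements are consistent, because the family is closed under nonempty intersections. They define $f$ on the complex of the proper members. If this complex is empty, take $f$ constant. Otherwise Lemma 6.1.1 applies to it. The $(k-1)$-skeleton of a simplex is $(k-2)$-connected, so the partial map is null-homotopic. It therefore extends over $\Delta_F$, by the homotopy extension property.

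Transporting these maps back gives one map $f$ on $\Sigma(\mathcal F)$, which sends each $\Delta_F$ into its own $(k-1)$-skeleton. Only finitely many continuous maps on compact simplices were chosen. So there is an $\varepsilon\in(0,1]$, depending only on $m$, such that for all $F\in\mathcal F$,

$$u,u'\in\Delta_F,\quad\|u-u'\|_1\le\varepsilon\quad\Longrightarrow\quad\|f(u)-f(u')\|_\infty<\frac1{2k^2}. \tag{6.2.2}$$

*Step 2: mapping $M$ to the complex.* Put $\rho=\ell/4$. For $P\in V$ define the 1-Lipschitz function

$$w_P(x)=\min\big\{\rho,\ \max\{0,\ d(x,M\setminus P)-\rho\}\big\},$$

with $d(x,\emptyset)=\infty$. The points within $2\rho$ of $x$ form a clique, so $w_P(x)=\rho$ for some $P$. Let $\varphi(x)$ be the vector $(w_P(x))_P$ normalized to have sum 1.

If $d(x,y)\le\rho$ and $w_P(y)>0$, then $x\in P$. So $\varphi(x)$ and $\varphi(y)$ both lie in $\Delta_{L(x)}$, and

$$\|\varphi(x)-\varphi(y)\|_1\le\frac{2m\,d(x,y)}\rho .$$

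Put $p_x=f(\varphi(x))$ and $\Gamma_m=8m/\varepsilon$. The probability vector $p_x$ has at most $k$ nonzero values, all on $L(x)$. By (6.2.2), Lemma 3.2 applies with $\gamma=1/k$ and $r=\ell/\Gamma_m$. Every monochromatic $r$-chain thus lies in a single clique, and has diameter at most $h$. ∎

Now suppose that $d\le d'\le cd$ and that the balls of $d'$ have overlap at most $m$. For every $h$, the proposition applies to the relation $d'\le h$ with $\ell=h/c$. Hence $\operatorname{dsq}_k(M)\le\Gamma_mc$, which is the lower bound in Theorem 1.5.2.

### 6.3. The upper bound in Theorem 1.5.2

**6.3.1. Lemma.** *Let $M=M_1\cup\dots\cup M_k$ be a partition, and let $\equiv_1,\dots,\equiv_k$ be equivalence relations on $M$. For $x\in M_e$ and $y\in M_{e'}$, write $x\sim y$ if both $x\equiv_ey$ and $x\equiv_{e'}y$. Then each point lies in at most $2^{k-1}$ maximal cliques of $\sim$.*

*Proof.* A set is a clique exactly when, for each $e$, it lies in $M\setminus M_e$ or in one class of $\equiv_e$. So a maximal clique through $x$ has the form $U_1\cap\dots\cap U_k$, where $U_e$ is either $M\setminus M_e$ or the $\equiv_e$-class of $x$. For the index $e$ with $x\in M_e$, only the second choice is possible. ∎

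Given a $(k;r,R)$-colouring, enlarge each piece by adding the points within $r/2$ of it. The enlarged pieces of colour $e$ are disjoint. Take them, together with singletons, as the classes of $\equiv_e$. The relation of Lemma 6.3.1 then satisfies

$$d(x,y)\le r/2\ \Longrightarrow\ x\sim y\ \Longrightarrow\ d(x,y)\le R+r/2. \tag{6.3.2}$$

Let $\sigma>\operatorname{dsq}_k(M)$. Construct $\sim_i$ in this way with $r_i=(2\sigma+1)^i$ and $R_i=\sigma r_i$, for $i\in\mathbb Z$. Since $R_i+r_i/2=r_{i+1}/2$, these relations increase with $i$.

For $x\ne y$, put $d'(x,y)=r_{i+1}/2$, where $i$ is least with $x\sim_iy$. Then $r_{i-1}/2<d(x,y)\le r_{i+1}/2$, so

$$d\le d'\le(2\sigma+1)^2d\le9\sigma^2d.$$

For $h>0$, the relation $d'\le h$ is one of the $\sim_i$. So the balls of $d'$ have overlap at most $2^{k-1}\le m$. This completes the proof of Theorem 1.5.2. ∎

### 6.4. Spaces with $n$ points

*Proof of Theorem 1.5.3.* Give the grid $\{1,\dots,s\}^k$ the maximum metric. By the Hex theorem [17], every colouring of it with $k$ colours has a monochromatic 1-chain joining two opposite faces. So

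$$\operatorname{dsq}_k(\{1,\dots,s\}^k)\ge s-1. \tag{6.4.1}$$

Take an $n$-point subset of $\mathbb Z^k$ containing the grid with $s=\lfloor n^{1/k}\rfloor$. For this space Theorem 1.5.2 gives $\beta_m\ge\frac1k\log n-O(1)$.

For the upper bound we use a theorem of Mendel and Naor [18]: there is an absolute constant $C$ such that, for $0<\eta<1$, every $n'$-point metric space has a subset of at least $(n')^{1-\eta}$ points carrying an ultrametric $u$ with $d\le u\le(C/\eta)d$. The iteration and extension below follow the construction of Ramsey tree covers in [18] and [19].

Let $n\ge3$, $\eta=1/(2n^{1/k}\log n)$ and $\alpha=C/\eta$. Remove such subsets one after another. Each removal leaves at most a fraction $\eta\log n=1/(2n^{1/k})$ of the remaining points. So $M$ is exhausted by at most $k$ subsets $M_e$.

Let $u$ be the ultrametric on $M_e$, and for each $x\in M$ let $\bar x$ be a nearest point of $M_e$. For $x\ne y$ put

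$$u_e(x,y)=3\max\{u(\bar x,\bar y),\ d(x,\bar x),\ d(y,\bar y)\}.$$

This is an ultrametric on $M$ with $u_e\ge d$. If $x\in M_e$, then $d(y,\bar y)\le d(x,y)$ and $d(x,\bar y)\le2d(x,y)$, so $u_e(x,y)\le6\alpha d(x,y)$.

For $x\in M_e$ and $y\in M_{e'}$, define $d'(x,y)=\max\{u_e(x,y),u_{e'}(x,y)\}$. Then $d\le d'\le6\alpha d$. Lemma 6.3.1, applied to the equivalence relations $u_e\le h$, shows that the balls of $d'$ have overlap at most $2^{k-1}\le m$. Finally, $\log(6\alpha)=\frac1k\log n+\log\log n+O(1)$. ∎

## 7. Examples and consequences.

### 7.1. Euclidean spaces and planar networks

The space $\mathbb R^D$ has Nagata dimension $D$ [3]. The least overlaps at finite Lipschitz distance are therefore as follows.

| $D$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| hierarchy | 2 | 2 | 3 | 3 | 4 | 6 |
| poset of balls | 2 | 4 | 8 | 16 | 32 | 1024 |

By (6.4.1), the same numbers are necessary for a bound that is uniform over the finite subsets of $\mathbb R^D$.

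Liu [20] proved that $\operatorname{dsq}_3$ is uniformly bounded on the path metrics of edge-weighted graphs excluding a fixed minor. Hence all these networks, planar ones included, have hierarchies of overlap 2 and posets of balls of overlap 4, at a Lipschitz distance bounded in terms of the excluded minor. Square grids show that neither number can be lowered for planar networks. By comparison, tree covers of bounded distortion need three trees here [9].

### 7.2. Other dimensions

The asymptotic dimension of $M$ is less than $k$ exactly when for every $r$ there is an $R$ such that $M$ is $(k;r,R)$-colourable [15]. For compact $M$, the covering dimension is less than $k$ exactly when for every $R>0$ there is such an $r>0$; this is a form of Ostrand's theorem [8].

**7.2.1. Theorem.** *Let $a,b\ge1$.*

(i) *A metric space has asymptotic dimension at most $a+b-2$ if and only if it has a sequence of $(a,b)$-layers of finite mesh, each nested in the next, with reaches tending to infinity.*

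(ii) *A compact metric space has covering dimension at most $a+b-2$ if and only if it has a sequence of $(a,b)$-layers of positive reach, each nested in the preceding one, with meshes tending to zero.*

*For $a=b=m$, both statements also hold with coverings of overlap at most $m$ in place of layers.*

*Proof.* The dimension bound allows scales to be chosen as in Proposition 5.1, upwards in (i) and downwards in (ii). This gives the layers.

Conversely, in (i) one can extract a tower of any depth with prescribed $r_0$, choosing layers and scales from the bottom up. In (ii) one can extract a tower with prescribed $r_N$, choosing from the top down. Theorem 4.1.2 gives the required colourings. ∎

### 7.3. The minimum of several metrics

Starting the induction from a frame of higher order gives an addition theorem.

**7.3.1. Theorem.** *Let $d_1,\dots,d_j$ be metrics on $M$ with $d\le\min_id_i\le cd$ for some $c$. Then*

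$$\dim_N(M,d)+1\le\sum_{i=1}^j\big(\dim_N(M,d_i)+1\big).$$

*Proof.* We may assume that each $b_i=\dim_N(M,d_i)+1$ is finite. Put $b=\sum b_i$. By 5.2 there is a constant $c'$ such that each $(M,d_i)$ has nested $(1,b_i)$-layers with mesh at most $h$ and reach $h/c'$, for all $h>0$.

Their disjoint unions are nested $(j,b)$-layers on $(M,d)$ with mesh at most $h$ and reach $h/(cc')$. Form towers from them as in 4.4. Group the labels by the index $i$, and take $I=J=\{1,\dots,j\}$ and $x_z=y_z=z$. This is a frame of order $j$ on $M$. Proposition 4.3.2, with $a=j$ and $k=b$, shows that $\operatorname{dsq}_b(M,d)$ is finite. ∎

## 8. Open problems concerning overlapping classification.

The two dimension thresholds are exact. The constants in the inequalities are not claimed to be.

A. What is the best coefficient of $\log\operatorname{dsq}_{2m-1}$ in the lower bound of Theorem 1.5.1? In particular, can the depth in Theorem 4.1.2 be made polynomial in $a+b$?

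B. Is the factor 2 in the upper bounds of Theorems 1.5.1 and 1.5.2 necessary when $m\ge2$? For $m=1$ it is not, by [1].

C. The constant $\Gamma_m$ comes from a compactness argument. What is its order of growth?
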